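\documentclass{article}
\usepackage{amsmath}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\tr}{\mathrm{tr}\,}
\newcommand{\supp}{\mathrm{supp}\,}
\newcommand{\one}{\mathbf{1}}
\newcommand{\pr}[1]{\left|#1\right\rangle\left\langle#1\right|}
\begin{document}

\title{The finite dimensional pairs of quantum states which can be mapped to
every less informative pair by a trace preserving positive map}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

Blackwell's theorem (see \cite{Torgersen}) connects two ways of ranking
statistical models. One family of probability distributions does at least as
well as another in every decision problem exactly when some transition
probability sends the first to the second. This paper is about the extent to
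which the same is true for quantum states. Throughout, the parameter space
$\Theta$ and the decision spaces are finite, and the Hilbert spaces are finite
dimensional.

For two families of states, we write $\{\rho_\theta\}\geq^{c}\{\sigma_\theta\}$,
and call the second \emph{less informative}, if for every decision space
$\mathcal{D}$, every loss $l_\theta(d)$ and every measurement
$\{M_d\}_{d\in\mathcal{D}}$, some measurement $\{M'_d\}_{d\in\mathcal{D}}$
satisfies
\[
\sum_{d}l_\theta(d)\,\tr M'_d\rho_\theta\leq\sum_{d}l_\theta(d)\,\tr M_d\sigma_\theta,
\quad\forall\theta\in\Theta.
\]
We write $\{\rho_\theta\}\geq^{q}\{\sigma_\theta\}$ if
\begin{equation}
\Gamma(\rho_\theta)=\sigma_\theta,\quad\forall\theta\in\Theta, \label{transform}
\end{equation}
for a completely positive trace preserving (CPTP) map $\Gamma$. This is the
order that comes from quantum decision problems \cite{Matsumoto:10}. Two
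families are \emph{equivalent} if $\geq^{q}$ holds in both directions.

Any trace preserving positive map with (\ref{transform}) gives $\geq^{c}$.
Matsumoto \cite{Matsumoto:14} showed that the converse is false. For
$0<\alpha<1$, the pair
\begin{equation}
\mathrm{diag}(\alpha,0,1-\alpha),\qquad\mathrm{diag}(0,\alpha,1-\alpha) \label{example}
\end{equation}
is more informative than some pair of distinct pure qubit states. Yet it cannot
be mapped to them, because its two supports have a common vector.

The converse is known in several special cases. It holds when the
$\sigma_\theta$ commute, or when the $\rho_\theta$ span all Hermitian operators
\cite{Buscemi}\cite{Matsumoto:10}. It holds between qubit pairs \cite{AU} (see
\cite{DBS} for real qubit families), and for a pair of pure $\rho_\theta$, where
fidelity decides convertibility \cite{CJW}. It can also be restored by attaching
an informationally complete model to both sides \cite{Buscemi}. For pairs,
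Jen\v{c}ov\'{a} \cite{Jencova:12} proved that testing problems suffice to decide
$\geq^{c}$ against all $\{\sigma_\theta\}$ exactly when $\rho_0$ and $\rho_1$
commute. She also proved that $\geq^{c}$ gives a completely positive $\Gamma$ if
the trace condition is dropped. Conversion of classical pairs is studied further
in \cite{Matsumoto:14b}, and mutual convertibility by positive maps is
characterized in \cite{vLW}.

These results leave open which models can take the place of (\ref{example}). In
other words, \emph{which models can be mapped to every less informative one?} We
answer this for all pairs of states, and for all commuting families. For pairs,
one pure state is enough, in any dimension, and up to equivalence there is no
other case.

Let $\mathcal{S}$ be the real linear span of $\{\rho_\theta\}$. If
$\Theta=\{0,1\}$ and $\rho_0\neq\rho_1$, the states in $\mathcal{S}$ form a line
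segment. We denote its end points by $a$ and $b$.

\begin{theorem}
\label{pairs}
For two distinct states $\rho_0,\rho_1$, the following are equivalent.
\begin{enumerate}
\item[(i)] For every pair $\{\sigma_\theta\}$,
$\{\rho_\theta\}\geq^{c}\{\sigma_\theta\}$ implies
$\{\rho_\theta\}\geq^{q}\{\sigma_\theta\}$.

\item[(ii)] For every pair $\{\sigma_\theta\}$ on $\mathbb{C}^4$,
$\{\rho_\theta\}\geq^{c}\{\sigma_\theta\}$ implies (\ref{transform}) for some
trace preserving positive map.

\item[(iii)] After interchanging $a$ and $b$ if necessary, $b\,a^{n}b$ is a scalar
multiple of $b^{n+2}$ for every $n\geq1$.

\item[(iv)] $\{\rho_\theta\}$ is equivalent to a pair whose real linear span
contains a pure state.
\end{enumerate}
\end{theorem}

\begin{theorem}
\label{classical}
Let $\Theta$ be any finite set, and suppose the $\rho_\theta$ commute. Then each
of (i) and (ii), with ``pair'' read as ``family'', holds if and only if
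$\mathcal{S}$ has a basis of mutually orthogonal states.
\end{theorem}

A common vector of the supports is therefore not the only obstruction. For
instance, let $\rho_\theta=\pr{\psi_\theta}\otimes w_\theta$, where the two pure
states are distinct and nonorthogonal, and $w_0\neq w_1$ are invertible states.
Here $a=\rho_0$ and $b=\rho_1$, and the supports meet only in $0$. But (iii)
fails at $n=1$, so some less informative pair on $\mathbb{C}^4$ is out of reach
of all trace preserving positive maps. This happens even when the $w_\theta$ are
qubit states, in which case both tensor factors satisfy (i).

We start from a known description of $\geq^{c}$, and recall why it holds. Call a
linear map $\Gamma$ from $\mathcal{S}$ to Hermitian operators a
\emph{statistical morphism} if
\begin{equation}
\sum_d\tr M_d\,\Gamma(s_d)\leq\tr Y \label{morphism}
\end{equation}
for every measurement $\{M_d\}$, every Hermitian $Y$, and all
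$s_d\in\mathcal{S}$ with $s_d\leq Y$. Such a map preserves the trace (use one
decision, with $s_1=Y=\pm s$). It is also positive on $\mathcal{S}$ (use $Y=0$,
$s_1=-s$, $s_2=0$).

\begin{lemma}
\label{known}\cite{Buscemi}\cite{Matsumoto:10}
$\{\rho_\theta\}\geq^{c}\{\sigma_\theta\}$ if and only if (\ref{transform}) holds
for a statistical morphism on $\mathcal{S}$.
\end{lemma}

\begin{proof}
Sum the inequalities defining $\geq^{c}$ over $\theta$ and apply the separation
theorem. This shows that $\geq^{c}$ holds if and only if every $M$ has an $M'$
with $\tr M'_d\rho_\theta=\tr M_d\sigma_\theta$ for all $d,\theta$. In that case
(\ref{transform}) defines a linear map on $\mathcal{S}$. By separation again,
such an $M'$ exists if and only if
\[
\sum_d\tr M_d\,\Gamma(s_d)\leq\max_{M'}\sum_d\tr M'_ds_d
\]
for all $s_d\in\mathcal{S}$. The maximum equals
$\min\{\tr Y:Y\geq s_d\ \forall d\}$ \cite{YKL}.
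\end{proof}

The next lemma is the positive half of Theorem \ref{pairs}. Its point is that,
when one state is pure, the two payoff operators of a quantum decision problem
can be replaced by commuting ones.

\begin{lemma}
\label{pure}
Suppose $\mathcal{S}$ is spanned by a state $\rho$ and a pure state
$\pi=\pr{\psi}$. Then every statistical morphism on $\mathcal{S}$ extends to a
CPTP map.
\end{lemma}

\begin{proof}
Semidefinite programming duality, applied to Choi matrices, gives for Hermitian
$F,G$
\[
\max_{\Lambda:\,\mathrm{CPTP}}\left\{\tr F^{T}\Lambda(\rho)+\tr G^{T}\Lambda(\pi)\right\}
=\inf\left\{\tr Y:Y\otimes\one>\rho\otimes F+\pi\otimes G\right\}.
\]
So if $\Gamma$ has no CPTP extension, separation gives $F,G,Y$ with
\begin{equation}
Y\otimes\one>\rho\otimes F+\pi\otimes G,\qquad
\tr Y<\tr F^{T}\Gamma(\rho)+\tr G^{T}\Gamma(\pi). \label{witness}
\end{equation}
Adding $\kappa\pi$ to $Y$ and $\kappa\one$ to $G$, we may assume $G>0$.

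Let $F=\sum_x xE_x$ be the spectral decomposition. Then
\[
\sum_x(Y-x\rho)\otimes E_x>\pi\otimes G\geq0,
\]
so $Y-x\rho>0$ for each eigenvalue $x$. Put
$y_x:=\langle\psi|(Y-x\rho)^{-1}|\psi\rangle^{-1}$. For $W>0$, the inequality
$W\geq VV^\dagger$ is equivalent to $V^\dagger W^{-1}V\leq\one$. Using this with
$V=|\psi\rangle\otimes G^{1/2}$, and then with $V=\sqrt{y_x}\,|\psi\rangle$, we
obtain
\[
G\leq\sum_x y_xE_x,\qquad x\rho+y_x\pi\leq Y.
\]
Since $\Gamma(\pi)\geq0$, (\ref{morphism}) for the measurement $\{E_x^{T}\}$ gives
\[
\tr F^{T}\Gamma(\rho)+\tr G^{T}\Gamma(\pi)
\leq\sum_x\tr E_x^{T}\,\Gamma(x\rho+y_x\pi)\leq\tr Y.
\]
This contradicts (\ref{witness}).
\end{proof}

If the $\sigma_\theta$ are qubit states, this proof uses (\ref{morphism}) with at
most two decisions. Those inequalities follow from
\[
\Vert\rho_0-t\rho_1\Vert_1\geq\Vert\sigma_0-t\sigma_1\Vert_1,\quad\forall t\geq0,
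\]
because $\max_M\sum_{d=1}^2\tr M_ds_d=\frac12\tr(s_1+s_2)+\frac12\Vert s_1-s_2\Vert_1$.
Thus, for qubit $\sigma_\theta$, the criterion of Alberti and Uhlmann \cite{AU}
is valid for every pair $\{\rho_\theta\}$ satisfying (iv), whatever its
dimension.

We turn to the negative half. Write $\delta=\delta_+-\delta_-$ for the
decomposition of a Hermitian operator into its positive and negative parts. Call
$\delta\in\mathcal{S}$ \emph{rigid} if $\delta_+$ and $\delta_-$ are both nonzero
and
\[
Z_+-Z_-\in\mathcal{S},\quad 0\leq Z_\pm\leq\delta_\pm
\quad\Longrightarrow\quad Z_+-Z_-\in\mathbb{R}\delta.
\]
In particular, $\delta_+\notin\mathcal{S}$. To a rigid $\delta$ we attach the cone
\[
\mathcal{C}_\delta:=\{\lambda\delta_++s:\ \lambda\geq0,\ s\in\mathcal{S},\
\lambda\delta_++s\geq0\}.
\]
The following lemma turns (ii) into a condition on this cone. Its proof joins a
quantum decision problem on $\mathbb{C}^2$ to the testing problem defined by
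$\delta$, which accounts for the dimension four. The condition obtained is of the
type studied for free spectrahedra in \cite{FNT}.

\begin{lemma}
\label{decomposition}
Let $\Theta$ be any finite set, suppose (ii) holds, and let $\delta$ be rigid.
Suppose
\[
X=\delta_+\otimes\one+\sum_j s_j\otimes L_j\geq0,
\]
where $s_j\in\mathcal{S}$ and the $L_j$ are real symmetric $2\times2$ matrices.
Then $X$ is a finite sum $\sum_dZ_d\otimes\pr{m_d}$ with
$Z_d\in\mathcal{C}_\delta$ and $m_d\in\mathbb{C}^2$.
\end{lemma}

\begin{proof}
First, $X$ is separable, as in \cite{KCKL}. Indeed, its blocks satisfy
$X_{12}=X_{21}$. With inverses taken on the support, let
$X_{11}^{-1/2}X_{12}X_{11}^{-1/2}=\sum_t tE_t$ be the spectral decomposition. Then
\[
X=\sum_tX_{11}^{1/2}E_tX_{11}^{1/2}\otimes
\begin{bmatrix}1&t\\t&t^2\end{bmatrix}
+\left(X_{22}-X_{12}X_{11}^{-1}X_{12}\right)\otimes
\begin{bmatrix}0&0\\0&1\end{bmatrix}.
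\]

Let $\mathcal{H}$ be the Hilbert space of the $\rho_\theta$. Let $\mathcal{V}$ be
the real space of operators on $\mathcal{H}\otimes\mathbb{C}^4$ spanned by all
$Y\otimes\one$ and $s\otimes L$, with $Y,L$ Hermitian and $s\in\mathcal{S}$.
Writing $\mathbb{C}^4=\mathbb{C}^2\oplus\mathbb{C}\oplus\mathbb{C}$, put
\[
\widehat{X}:=X\oplus\delta_+\oplus\delta_-.
\]
This operator is separable. It belongs to $\mathcal{V}$ because
$\delta_-=\delta_+-\delta$.

Call $V\in\mathcal{V}$ \emph{elementary} if, for some Hermitian $Y$, unit vectors
$m_d\in\mathbb{C}^4$ and numbers $\lambda_d\geq0$,
\begin{equation}
V=\sum_dZ_d\otimes\pr{m_d},\quad 0\leq Z_d\in\lambda_dY+\mathcal{S},\quad
\sum_d\lambda_d\pr{m_d}=\one. \label{elementary}
\end{equation}
Let $\mathcal{K}$ be the cone of finite sums of elementary operators.
Carath\'{e}odory's theorem, applied to the pairs
$(Z_d\otimes\pr{m_d},\lambda_d\pr{m_d})$, bounds the number of terms needed in
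(\ref{elementary}). Also $\sum_d\lambda_d=4$, so we may take
$Y=\frac14\sum_dZ_d$. Hence the elementary operators of trace one form a compact
set, and so does their convex hull. It follows that $\mathcal{K}+\mathcal{N}$ is
closed, where $\mathcal{N}:=\{Y\otimes\one:\tr Y=0\}$.

We claim that $\widehat{X}\in\mathcal{K}+\mathcal{N}$. Otherwise some linear
functional $\varphi$ on $\mathcal{V}$ is nonnegative on $\mathcal{K}$, zero on
$\mathcal{N}$, and negative at $\widehat{X}$. Note that
$\one\otimes\one\in\mathcal{K}$. Adding a small positive multiple of the trace
and rescaling, we may therefore assume $\varphi(Y\otimes\one)=\tr Y$. Define
$\Gamma$ on $\mathcal{S}$ by $\tr L\,\Gamma(s)=\varphi(s\otimes L)$.

If $s_d\leq Y$ and $\{M_d\}$ is a measurement, then $\sum_d(Y-s_d)\otimes M_d$ is
elementary, as one sees by diagonalizing each $M_d$. So $\Gamma$ satisfies
(\ref{morphism}). By Lemma \ref{known} and (ii), it extends to a trace preserving
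positive map. Then $\varphi$ is the restriction to $\mathcal{V}$ of the
functional $Z\otimes L\mapsto\tr L\,\Gamma(Z)$, which is nonnegative on separable
operators. This contradicts $\varphi(\widehat{X})<0$, and the claim follows.

Thus $\widehat{X}+Y_0\otimes\one\in\mathcal{K}$ for some $Y_0$ with $\tr Y_0=0$.
In particular, $\delta_\pm+Y_0\geq0$. Let $P$ project onto $\supp\delta_+$. Both
$PY_0P$ and $(\one-P)Y_0(\one-P)$ are then positive, so both vanish. Now
$\delta_++Y_0\geq0$ forces the off-diagonal block of $Y_0$ to vanish too. Hence
$\widehat{X}$ is itself a sum of elementary operators.

Take one of these summands, written as in (\ref{elementary}), and let $Z_+,Z_-$
be its third and fourth diagonal blocks. Both lie in $Y+\mathcal{S}$, and
$0\leq Z_\pm\leq\delta_\pm$. By rigidity, $Z_+=t\delta_+$ with $t\geq0$. So
$Y\in t\delta_++\mathcal{S}$, and every $Z_d$ lies in $\mathcal{C}_\delta$.
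Compressing from $\mathbb{C}^4$ to $\mathbb{C}^2$ finishes the proof.
\end{proof}

In the next two lemmas, $\Theta=\{0,1\}$ and $\rho_0\neq\rho_1$. We replace
$\mathcal{H}$ by the support of $a+b$, which does not affect (ii), and label the
end points so that $\mathrm{rank}\,a\geq\mathrm{rank}\,b$. Let $J$ be the
inclusion of $\supp b$ into $\mathcal{H}$, and write $b=JwJ^\dagger$ with $w>0$.

\begin{lemma}
\label{scalar}
Suppose (ii) holds. Then $\supp a\cap\supp b=\{0\}$, and for every
$\varepsilon>0$,
\begin{equation}
J^\dagger\left[(b-\varepsilon a)_+\right]^{-1}J\in\mathbb{R}\,w^{-1}, \label{proportional}
\end{equation}
where the inverse on the left is taken on the support.
\end{lemma}

\begin{proof}
The first assertion is the argument of \cite{Matsumoto:14}. Since $a,b$ are end
points, neither support contains the other. So suitable small multiples of the
projections onto $\ker b$ and $\ker a$, completed by a third outcome, form a
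measurement sending $\{a,b\}$ to (\ref{example}) with some $0<\alpha<1$. Hence a
statistical morphism sends $a,b$ to distinct pure qubit states. A positive
extension of it must annihilate $\pr{v}$ for every $v\in\supp a\cap\supp b$. By
(ii), one such extension preserves the trace, so $v=0$.

If $ab=0$, (\ref{proportional}) is clear. Assume $ab\neq0$, and put
$\delta:=\varepsilon a-b$. We check that $\delta$ is rigid. Since the supports
are complementary, a congruence $Z\mapsto WZW^\dagger$ with $W$ invertible takes
$\varepsilon a$ and $b$ to $\one\oplus0$ and $0\oplus\one$. Therefore $\delta$ is
invertible, and
\begin{equation}
\mathrm{rank}\,\delta_+=\mathrm{rank}\,a,\qquad
\mathrm{rank}\,\delta_-=\mathrm{rank}\,b,\qquad a\,\delta^{-1}b=0. \label{inertia}
\end{equation}
Let $P$ project onto $\supp\delta_+$. If $\delta$ were not rigid, all of the two
dimensional space $\mathcal{S}$ would commute with $P$. Then
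$0\leq Pb\leq\varepsilon Pa$, so the range of $Pb$ would lie in both supports,
giving $Pb=0$. Likewise $(\one-P)a=0$, contrary to $ab\neq0$.

Next we find a normal form, analogous to the one for two subspaces \cite{Halmos}.
After the congruence by $|\delta|^{-1/2}$, we can write
\[
\delta_+=\begin{bmatrix}\one&0\\0&0\end{bmatrix},\quad
\varepsilon a=\begin{bmatrix}\one+A&B\\B^\dagger&C\end{bmatrix},\quad
b=\begin{bmatrix}A&B\\B^\dagger&\one+C\end{bmatrix},
\]
with $A,C\geq0$. The last identity in (\ref{inertia}) gives $BB^\dagger=A+A^2$
and $B^\dagger B=C+C^2$. So a singular value decomposition of $B$ diagonalizes
$A$ and $C$ as well. The three operators then split into one $2\times2$ block for
each eigenvalue $r$ of $C$, counted with multiplicity, in which
\[
A=C=r,\qquad B=\gamma_r:=\sqrt{r(1+r)},
\]
and $\mathrm{rank}\,a-\mathrm{rank}\,b$ blocks of size one, in which
$\delta_+=\varepsilon a=1$ and $b=0$. Apply to each $2\times2$ block the further
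congruence by
\[
\begin{bmatrix}\sqrt{1+r}&-\sqrt{r}\\-\sqrt{r}&\sqrt{1+r}\end{bmatrix}.
\]
The blocks of $Z(p,q):=\delta_++(p-1)\varepsilon a+qb$ become
\begin{equation}
\begin{bmatrix}p+r&-\gamma_r\\-\gamma_r&q+r\end{bmatrix},\quad
\text{with determinant }pq+r(p+q-1), \label{blocks}
\end{equation}
together with blocks of size one equal to $p$.

We show that $C$ is a scalar. Suppose not, and let $R>0$ be its largest
eigenvalue. Put $F:=\mathrm{diag}(\frac12,2)$ and $\xi:=(x,1)^{T}$. At
$x=\sqrt8$ we have $\langle\xi|F(1-F)|\xi\rangle=0$. For $r<R$, the function
$(p+R)/(p+r)$ is strictly decreasing in $p>0$. So, for $x$ slightly below
$\sqrt8$,
\begin{equation}
\langle\xi|F(1-F)|\xi\rangle<0,\qquad
\langle\xi|F(1-F)(F+R)(F+r)^{-1}|\xi\rangle>0 \label{signs}
\end{equation}
for all eigenvalues $r<R$ of $C$. Put
\[
\eta:=(F+R)\xi,\qquad g_r(p):=\frac{\gamma_r^2}{p+r}-r.
\]
Since
\[
g_R(p)-g_r(p)=\frac{(R-r)\,p(1-p)}{(p+R)(p+r)},
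\]
the second inequality in (\ref{signs}) says that
$\langle\eta|g_R(F)-g_r(F)|\eta\rangle>0$. Let $\Pi$ project onto $\eta^\perp$.
For large $\kappa$, the real symmetric matrix $G:=g_R(F)+\kappa\Pi$ then
satisfies $G\geq g_r(F)$ for every eigenvalue $r$ of $C$.

Consider
\[
X:=\delta_+\otimes\one+\varepsilon a\otimes(F-1)+b\otimes G.
\]
In the normal form, its blocks are those of $Z(p,q)$ with $F,G$ in place of
$p,q$. Taking Schur complements, we see that $X\geq0$. Moreover, the vector
$(\gamma_R\xi,\eta)$ is in the kernel of a block with $r=R$.

Decompose $X$ by Lemma \ref{decomposition}, and consider the terms with
$Z_d\notin\mathcal{S}$. Rescaling $m_d$, we can write them as
$Z(p_d,q_d)\otimes\pr{m_d}$. Comparison of the coefficients of $\delta_+$ shows
that $\sum_d\pr{m_d}=\one$, the sum being over these terms. Each term is
positive, so it annihilates the kernel of $X$. Hence
\[
\begin{bmatrix}p_d+R&-\gamma_R\\-\gamma_R&q_d+R\end{bmatrix}
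\begin{bmatrix}\gamma_R\langle m_d|\xi\rangle\\ \langle m_d|\eta\rangle\end{bmatrix}=0.
\]
The first row reads $\langle m_d|F|\xi\rangle=p_d\langle m_d|\xi\rangle$.

If $\langle m_d|\xi\rangle\neq0$, the determinant in (\ref{blocks}) at
$(p_d,q_d)$ vanishes for $r=R$. It is nonnegative for some $r<R$. Therefore
$p_d+q_d\leq1$ and $p_dq_d\geq0$. At least one of $p_d,q_d$ is strictly positive,
since the nonnegative numbers $p_d+R$ and $q_d+R$ have product $R+R^2$. So
$0\leq p_d\leq1$. We conclude that
\[
\langle\xi|F(1-F)|\xi\rangle
=\sum_dp_d(1-p_d)\,|\langle m_d|\xi\rangle|^2\geq0,
\]
which contradicts (\ref{signs}).

Thus $C=r\one$. In terms of the original operators, this says that
$T:=\delta_-^{-1/2}Jw^{1/2}$, as a map from $\supp b$ to $\supp\delta_-$,
satisfies $TT^\dagger=(1+r)\one$. The two spaces have the same dimension by
(\ref{inertia}), so $T^\dagger T=(1+r)\one$. Since
$\delta_-=(b-\varepsilon a)_+$, this is (\ref{proportional}).
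\end{proof}

\begin{lemma}
\label{moments}
If (\ref{proportional}) holds for all small $\varepsilon>0$, then
$A_n:=J^\dagger a^nJ$ is a scalar multiple of $w^n$ for every $n\geq1$.
\end{lemma}

\begin{proof}
Fix a contour in the open right half plane surrounding the spectrum of $w$. The
operator $b-\varepsilon a$ has at most $\mathrm{rank}\,b$ positive eigenvalues.
So for small $\varepsilon>0$ the contour encloses exactly its positive
eigenvalues. Put
\[
h:=J^\dagger(z+\varepsilon a)^{-1}J=\sum_{j\geq0}(-\varepsilon)^jz^{-j-1}A_j,
\qquad A_0=\one.
\]
The resolvent identity gives $J^\dagger(z-b+\varepsilon a)^{-1}J=(\one-hw)^{-1}h$.
Hence
\[
J^\dagger\left[(b-\varepsilon a)_+\right]^{-1}J
=\frac1{2\pi i}\oint z^{-1}(\one-hw)^{-1}h\,dz.
\]
The right hand side is analytic near $\varepsilon=0$. By (\ref{proportional}),
each of its Taylor coefficients is a multiple of $w^{-1}$.

For $n\geq1$, the coefficient of $(-\varepsilon)^n$ is $\mathcal{L}_n(A_n)+N_n$,
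where
\[
\mathcal{L}_n(A):=\frac1{2\pi i}\oint z^{-n}(z-w)^{-1}A\,(z-w)^{-1}dz,
\]
and $N_n$ involves only $w,A_1,\dots,A_{n-1}$. Suppose inductively that
$A_j=\mu_jw^j$ for $j<n$. Then the integrand of $N_n$ is a rational function of
$z$ and $w$, homogeneous of degree $-2$, with poles only at $z=0$ and $z=w$. Its
residue at $z=w$ is homogeneous of degree $-1$. So $N_n$ is a multiple of
$w^{-1}$, and therefore so is $\mathcal{L}_n(A_n)$.

In an eigenbasis of $w$, the map $\mathcal{L}_n$ multiplies the entries of $A$ by
divided differences of $x^{-n}$ at positive points. None of these vanishes, so
$\mathcal{L}_n$ is injective. Since $\mathcal{L}_n(w^n)=-nw^{-1}$, $A_n$ is a
multiple of $w^n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{pairs}]
Clearly (i) implies (ii). Lemmas \ref{scalar} and \ref{moments} show that (ii)
implies (iii), because $b\,a^nb=JwA_nwJ^\dagger$. Property (i) is unchanged by
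equivalence, so (iv) implies (i) by Lemmas \ref{known} and \ref{pure}.

Finally assume (iii), that is, $A_n=\mu_nw^n$ for all $n\geq0$. Let $\{e_i\}$ be
an orthonormal eigenbasis of $w$, with eigenvalues $w_i$. Then
\[
\left\langle(a/w_i)^je_i\,\middle|\,(a/w_k)^le_k\right\rangle=
\begin{cases}\mu_{j+l},&i=k,\\0,&i\neq k.\end{cases}
\]
So the spaces $\mathcal{H}_i:=\mathrm{span}\{a^je_i:j\geq0\}$ are mutually
orthogonal and invariant under $a$ and $b$. Also, the triples
$(\mathcal{H}_i,a/w_i,e_i)$ are all unitarily equivalent to one triple
$(\mathcal{H}_0,a_0,\psi)$. Hence, up to a unitary,
\[
a=(a_0\otimes w)\oplus a',\qquad b=(\pr{\psi}\otimes w)\oplus0.
\]
As in \cite{KI}, discarding the factor $w$ and replacing $a'$ by its trace is a
CPTP map which another CPTP map reverses on $\mathcal{S}$. It sends $b$ to a pure
state, so (iv) holds.
\end{proof}

For Theorem \ref{classical} we use the following result of \cite{ALPP}. Let
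$\mathcal{C}_1,\mathcal{C}_2$ be closed pointed convex cones with nonempty
interior in finite dimensional real spaces. Their minimal tensor product is the
closed convex cone generated by the $x_1\otimes x_2$ with $x_i\in\mathcal{C}_i$.
Their maximal tensor product consists of the tensors on which $f_1\otimes f_2$ is
nonnegative whenever each $f_i$ is a linear functional nonnegative on
$\mathcal{C}_i$. The two products coincide only if one of the cones is
simplicial, that is, generated by a basis.

\medskip
\begin{proof}[Proof of Theorem \ref{classical}]
Suppose $\mathcal{S}$ has a basis of orthogonal states $\tau_j$, and let $\Gamma$
be a statistical morphism. Measuring $j$ and preparing $\Gamma(\tau_j)$ gives a
CPTP extension. So (i) holds, and hence (ii).

Conversely, assume (ii), and regard $\mathcal{S}$ as a space of diagonal
matrices. We claim that each extreme point $\delta$ of the trace norm unit ball
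of $\mathcal{S}$ is a state or the negative of a state. Suppose instead that
$\delta_+$ and $\delta_-$ are both nonzero. If $u=Z_+-Z_-\in\mathcal{S}$ and
$0\leq Z_\pm\leq\delta_\pm$, then $\Vert u\Vert_1+\Vert\delta-u\Vert_1=1$, so
$u\in\mathbb{R}\delta$. Thus $\delta$ is rigid.

The cone $\mathcal{C}_\delta$ is pointed and spans $\mathbb{R}\delta_++\mathcal{S}$.
It is defined by the nonnegativity of $\lambda$ and of the diagonal entries. So
its maximal tensor product with the cone of real positive $2\times2$ matrices
consists of the operators
\[
X=\delta_+\otimes D+\sum_js_j\otimes L_j,\qquad X\geq0,\quad D\geq0.
\]
When $D>0$, apply Lemma \ref{decomposition} after the congruence by
$\one\otimes D^{-1/2}$, and replace each $\pr{m_d}$ by its real part. This puts
$X$ in the minimal tensor product. The case of singular $D$ follows by adding
$t\,\delta_+\otimes\one$ and letting $t\downarrow0$. The cone of real positive
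$2\times2$ matrices is not simplicial, so $\mathcal{C}_\delta$ is.

Now $\mathcal{C}_\delta\cap\mathcal{S}$ is a facet of $\mathcal{C}_\delta$. Hence
exactly one extreme ray, generated by some $Z\geq0$, lies outside $\mathcal{S}$.
Both $\delta_+$ and $\delta_-$ belong to $\mathcal{C}_\delta\setminus\mathcal{S}$,
so both dominate a positive multiple of $Z$. This is impossible, as their
supports are orthogonal. The claim is proved.

By the claim, every $s\in\mathcal{S}$ is a difference $s'-s''$ of positive
elements of $\mathcal{S}$ with $\tr s'+\tr s''=\Vert s\Vert_1$. This forces
$s'=s_+$. So $\mathcal{S}$ is a vector sublattice of the diagonal matrices, and
such a sublattice has a basis of positive elements with disjoint supports.
\end{proof}

The two theorems leave out the noncommuting families whose span has dimension
three or more. Lemma \ref{decomposition} is still a necessary condition for (ii)
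in that case, but we do not have a classification.

\end{document}
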